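# Sharp Condition-Number Limits for Sliding-Window Kalman-Based SGD with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced Kalman-based SGD (reduced k-SGD) solves online linear regression using a diagonal matrix, $m$ stored rows and the latest row. We determine how far any other use of these rows can lower its sensitivity to conditioning. The vector multiplying the latest residual may be any function of the covariates and their true covariance, provided it lies in the span of the $m+1$ rows after an asymptotically standardizing diagonal scaling. We consider standardized Gaussian designs of fixed dimension $p$ and condition number $\kappa$. Our criterion is the limit superior of $k$ times the risk of the $k$th iterate, conditional on the design.

For $m\ge1$, the best worst-case value has order $\kappa^{2/3}$ if $m\le p-4$, $\kappa^{2/3}/(\log\kappa)^{1/3}$ if $m=p-3$, $\kappa^{1/2}$ if $m=p-2$, and $1$ if $m\ge p-1$. If the windowed Hessian estimate must be formed before the latest row is seen, the order is $\kappa$ for every $m\le p-2$. Thus, within this class, using the latest observation in the Hessian estimate permits a polynomial improvement. Reduced k-SGD does not realize it: its order is $\kappa$ for every $m$.

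## 1. Introduction

Online least squares asks us to minimize $\mathbb E[(Y-X'\beta)^2]$ over $\beta\in\mathbb R^p$ from a stream of pairs $(X_k,Y_k)$. Many methods for this problem have the form

$$\beta_k=\beta_{k-1}+g_k(Y_k-X_k'\beta_{k-1}),\tag{1}$$

where the gain $g_k$ is measurable with respect to $\mathcal F_k=\sigma(X_1,\dots,X_k)$. SGD takes $g_k$ parallel to $X_k$. Full k-SGD [7] maintains a $p\times p$ matrix, and its asymptotic risk given $\mathcal F_k$ does not depend on conditioning.

Wang and Patel [11] propose an intermediate method that retains a diagonal matrix and the last few rows. Its distinctive feature is that the latest row enters both the gradient and the Hessian estimate. They prove an $O(1/k)$ rate on events of high probability, with a step-size condition and a constant that depend on conditioning. This raises two questions. Could a better use of the same rows remove that dependence? Does including the latest row in the Hessian estimate help?

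Earlier results do not answer these questions, for three reasons. (1) The limit theorems in [1, 4] assume that the conditioning matrix converges, and the instance-dependent lower bound in [10] treats a fixed preconditioner with steps of order $1/k$. A windowed estimate need not converge. (2) The anytime lower bounds in [2, 3] concern scalar step-size schedules. (3) The memory lower bound in [9] concerns high accuracy on isotropic designs.

The closest result is by Ge, Kakade, Kidambi and Netrapalli [2]. For every deterministic schedule below a stability threshold, they show that SGD can be suboptimal by a factor of order $\kappa/\log\kappa$ infinitely often. We borrow their limit-superior criterion and the conflict they exploit between steep and flat directions. Their risk is unconditional and their constant is dimension-free, so our results do not contain theirs.

For Gaussian designs and the conditional risk of [7], our contributions are as follows.

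1. We prove a lower bound for all gains built from the window, with arbitrary dependence on time and on the covariates.
2. We match it for every $m\ge1$, including the logarithmic factor, with a positive definite Hessian estimate that uses the true covariance.
3. We show that conditionally independent windowed Hessian estimates are polynomially worse when $1\le m\le p-2$.

These results concern the iterates of (1). They do not cover gains that depend on the responses, or an additional output vector such as the Polyak–Juditsky average, which is asymptotically efficient [8].

## 2. Method & Algorithms

Let $Q=\mathbb E[X_1X_1']$. We rescale the coordinates so that $Q$ has unit diagonal. Put

$$W_k=[X_{k-m},\dots,X_k],\qquad W_k^-=[X_{k-m},\dots,X_{k-1}].$$

The following conditions apply for $k>m$.

**Window gains.** A *window gain* is an $\mathcal F_k$-measurable vector $g_k\in C_k\,\mathrm{range}(W_k)$. Here $C_k$ is a positive diagonal $\mathcal F_{k-1}$-measurable matrix with $C_k\to I$ almost surely.

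**Independent gains.** A window gain is *independent* if $g_k=H_kX_k$ with

$$H_k=c_kC_k+C_kW_k^-A_k(W_k^-)'C_k,\tag{2}$$

where the scalar $c_k$ and the symmetric matrix $A_k$ are $\mathcal F_{k-1}$-measurable. The inverse Hessian estimate $H_k$ is then conditionally independent of the gradient.

**Reduced k-SGD.** This method uses

$$g_k=\eta J_k^{-1}X_k,\qquad J_k=\gamma I+\sum_{i<k-m}\operatorname{diag}(X_iX_i')+W_kW_k',\qquad \eta,\gamma>0.\tag{3}$$

It is a window gain with $C_k=k(J_k-W_kW_k')^{-1}$. We scale the diagonal sum as in equation (8) of [11]. The scaling in their equation (5) only replaces $\eta$ by $\eta/\gamma$ in Proposition 4 below.

**Whitening.** Write $Q=O\Lambda O'$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and set

$$z_k=\Lambda^{-1/2}O'X_k,\qquad Z_k=[z_{k-m},\dots,z_k],\qquad h_k=\Lambda^{1/2}O'g_k.$$

The window condition becomes $h_k\in\Lambda_k\,\mathrm{range}(Z_k)$, where $\Lambda_k=\Lambda^{1/2}O'C_kO\Lambda^{1/2}\to\Lambda$.

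**The relay gain.** We now define the gain that attains our lower bound. Let $1\le m\le p-2$ and $\lambda_1/\lambda_p\le\kappa$. The parameters are $a\ge1$ and $1\le R\le\kappa$. For $i\ge2$, put

$$\mu_i=\lambda_i/\lambda_2,\quad r_i=\sqrt{1+\mu_iR},\quad r_1=\sqrt R,\quad D=\operatorname{diag}(0,\mu_2,\dots,\mu_p),\quad\delta=R/\kappa.$$

Let $z$ and $y$ be the last and second-last columns of a window $Z$; their subscripts here denote coordinates. Define

$$v=y_1z-z_1y,\qquad \zeta=z'Dv,\qquad\omega=\min(1,|\zeta|/|z|^2).$$

Fix $j\in\{2,\dots,p\}$. Let $w$ be the projection of $e_j$ onto $\mathcal E=\mathrm{range}(Z)\cap e_1^\perp$, and let $\varphi$ be the angle between $e_j$ and $\mathcal E$. Set

$$f=\frac1{\nu(\delta^2+\sin^2\varphi)},\qquad \nu=\mathbb E\frac{\cos^2\varphi}{\delta^2+\sin^2\varphi}.$$

Then $G^{(j)}(Z)$ is the sum of

$$\begin{aligned}
G^{\rm damp}&=R\,\operatorname{sgn}(\zeta)\,Dv,\\
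G^{\rm write}&=\omega\,\big(b_0-b_1\operatorname{sgn}(z_1z_j)\big)\,\Lambda z/\lambda_1,\\
G^{\rm read}&=b_2f\,\big(\operatorname{sgn}z_1+\operatorname{sgn}(z'Dw)\big)\,Dw/\mu_j,
\end{aligned}\tag{4}$$

where

$$b_0=\frac{a-1}{\mathbb E[\omega z_1^2]},\qquad b_1=\frac{a\sqrt R}{r_j\mathbb E[\omega|z_1z_j|]},\qquad b_2=\frac a{\mathbb E|z_1|}\left(\frac{r_j}{\sqrt R}+\frac{\lambda_j\sqrt R}{\lambda_1r_j}\right).$$

**Algorithm 1: Relay gain**

**Input:** $\beta_0,Q,\kappa,a,R$. Set $\beta_m=\beta_0$. For each $k>m$:

1. Read $(X_k,Y_k)$ and form $Z_k$.
2. Set $j=2+\lfloor(p-1)\{\log k\}\rfloor$, where $\{\cdot\}$ is the fractional part.
3. Apply (1) with $g_k=O\Lambda^{-1/2}G^{(j)}(Z_k)/k$.

The algorithm requires $Q$. Its purpose is to show that the lower bound, which also allows knowledge of $Q$, is sharp.

## 3. Analysis of Convergence

Assumption 1 specifies the model. Assumption 2 prevents a method from starting at the answer.

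**Assumption 1** *The $X_k$ are i.i.d. $N(0,Q)$, where $p\ge2$ and $Q\succ0$ has unit diagonal. The responses are $Y_k=X_k'\beta_*+\varepsilon_k$. The $\varepsilon_k$ are i.i.d. and independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$.*

**Assumption 2** *The parameter $\beta_*$ is drawn independently of the covariates and noise, and $\mathbb E[(\beta_0-\beta_*)(\beta_0-\beta_*)']$ is finite and positive definite.*

Both assumptions hold throughout. We measure performance by

$$\rho=\limsup_{k\to\infty}\frac k{\sigma^2}\,\mathbb E\big[\|\beta_k-\beta_*\|_Q^2\mid\mathcal F_k\big],\qquad \|x\|_Q^2=x'Qx.$$

All statements about $\rho$ hold almost surely. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $p$.

For $\kappa\ge1$, our hard design has one flat direction:

$$Q_\kappa=\lambda\big(I-(1-\kappa^{-1})uu'\big),\qquad u=(1,\dots,1)'/\sqrt p,$$

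where $\lambda$ makes the diagonal equal to one. Its condition number is $\kappa$. Let $q=p-m-1$, and define

$$\psi_1=\kappa^{1/2},\qquad\psi_2=\frac{\kappa^{2/3}}{(\log e\kappa)^{1/3}},\qquad\psi_q=\kappa^{2/3}\quad(q\ge3).$$

**Theorem 1** *Let $Q=Q_\kappa$ and $0\le m\le p-2$.*

*(a) Every window gain has $\rho\gtrsim\psi_q$.*

*(b) If $C_k$ is instead allowed to be any nonnegative diagonal $\mathcal F_k$-measurable matrix, then still $\rho\gtrsim\kappa^{1/3}$.*

Part (a) is sharp, and $Q_\kappa$ is a worst case.

**Theorem 2** *Let $1\le m\le p-2$, and let $Q$ have condition number at most $\kappa$. Some window gain, depending on $Q$, has $\rho\lesssim\psi_q$. It can be written as $H_kX_k$, where $H_k\succ0$ has the form (2) with $W_k$ in place of $W_k^-$ and with $A_k$ being $\mathcal F_k$-measurable.*

This improvement requires the latest row.

**Theorem 3** *Let $Q=Q_\kappa$ and $0\le m\le p-2$. Every independent gain has $\rho\gtrsim\kappa$.*

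The next proposition supplies the remaining comparisons. The formula in (a) is the classical one for a convergent conditioning matrix [1, 4].

**Proposition 4** *(a) For every $m$, both (3) and the SGD gain $\eta X_k/k$ have*

$$\rho=\sum_{i=1}^p\frac{\eta^2\lambda_i^2}{2\eta\lambda_i-1}$$

*if $2\eta\lambda_p>1$, and $\rho=\infty$ otherwise. With $\kappa=\lambda_1/\lambda_p$, the best $\eta$ gives $\kappa/4\le\rho\le p\kappa$.*

*(b) Every gain has $\rho\ge p$. If $m\ge p-1$, some window gain has $\rho=p$, and some independent gain has $\rho=p^2$.*

For $m\ge1$, the optimal worst-case orders of $\rho$ as $\kappa\to\infty$ are therefore as follows.

| | $m\le p-4$ | $m=p-3$ | $m=p-2$ | $m\ge p-1$ |
|---|---|---|---|---|
| Reduced k-SGD | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ |
| Independent gains | $\kappa$ | $\kappa$ | $\kappa$ | $1$ |
| All window gains | $\kappa^{2/3}$ | $\kappa^{2/3}/(\log\kappa)^{1/3}$ | $\kappa^{1/2}$ | $1$ |

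## 4. An Example

We explain the exponent $2/3$ informally for $Q_\kappa$, $m=1$ and $p\ge5$. The proofs do not use this section.

Let $x$ be the whitened error. A steep coordinate driven and damped by a gain of size $R/k$ has variance of order $R/k$. For a typical window, the flat coordinate $x_p$ then receives a gain of only $R/(\kappa k)$. Ordinary feedback needs that gain to be of order $1/k$, which forces $R\asymp\kappa$.

The relay gain instead keeps $x_1$ of order $\sqrt R\,x_p$. This is affordable when $x_p$ has variance of order $1/k$. The residual now displays the flat error magnified by $\sqrt R$, so it suffices to have $R^{3/2}/\kappa\asymp1$. The stored row cancels the first coordinate of the large gain, which would otherwise overwrite $x_1$. When $q\le2$, windows that nearly contain the flat direction are common enough to lower the cost further.

## 5. Conclusion and Future Goals

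For Gaussian designs and the criterion $\rho$, a window gain can be insensitive to conditioning only if it stores at least $p-1$ rows. For $p\ge5$, one stored row together with the latest observation attains the exponent $2/3$. Further rows do not change the order until $m=p-3$.

We leave the following questions open.

1. What is the sharp order for window gains with $m=0$, and for the larger class in Theorem 1(b)?
2. How do the optimal constants depend on $p$?
3. What happens if the risk is averaged over the design before the limit superior is taken? Our theorems do not address that criterion.

## Appendix A. Explicit Update Formula for the Error Covariance

A bar deletes the last coordinate of a vector, or the last row and column of a square matrix. Terms $o(\cdot)$ and $O(\cdot)$ are almost sure and may depend on the path and on fixed parameters. We use three standard facts.

- By Borel–Cantelli, $|z_k|^2=O(\log k)$.
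- Integrable functions $\xi_k=\xi(Z_k)$ obey the strong law. Summation by parts then gives $\sum_{k\le n}\xi_k/k=(\mathbb E\xi+o(1))\log n$.
- If $\xi_k$ is adapted with bounded second moments, then $\sum_{k\le n}(\xi_k-\mathbb E[\xi_k|\mathcal F_{k-l}])=o(n)$ for each fixed $l\ge1$. This is the martingale strong law on each residue class modulo $l$.

Let

$$x_k=\Lambda^{1/2}O'(\beta_k-\beta_*)/\sigma,\qquad P_k=\mathbb E[x_kx_k'|\mathcal F_k],\qquad N_k=P_k^{-1}.$$

Then $\rho=\limsup k\operatorname{tr}P_k$. The next lemma rearranges the usual Kalman covariance identity; see [7, §3].

**Lemma 5** *Write $P=P_{k-1}$, $N=P^{-1}$, $z=z_k$ and $h=h_k$. Put $s=1+z'Pz$, $P^+=(N+zz')^{-1}$ and $d=h-P^+z$. Then*

$$P_k=(I-hz')P(I-hz')'+hh'=P-hz'P-Pzh'+s\,hh'=P^++s\,dd'.\tag{5}$$

*Moreover,*

$$N_k=N+zz'-\alpha_ku_ku_k',\qquad u_k=Nh-(1-z'h)z,\qquad\alpha_k=\frac s{1+s\,u_k'P^+u_k}.\tag{6}$$

*In particular, $0\prec N_k\preceq(1+o(1))kI$.*

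**Proof** We have $x_k=(I-hz')x_{k-1}+h\varepsilon_k/\sigma$, which gives the first equality in (5). Expanding and completing the square give the others. Thus $P_k\succ0$ by induction. Sherman–Morrison applied to $P^++s\,dd'$ gives (6), since $(P^+)^{-1}d=u_k$. Summing (6) gives $N_k\preceq N_0+\sum_{i\le k}z_iz_i'$. ■

## Appendix B. The Proofs of Theorems 1 and 2 and Proposition 4

We use Lemmas 6–8, which are proved in Appendix C.

**Proof of Theorem 1** Let $\theta$ be the angle between $e_p$ and $\mathrm{range}(Z_k)$. This subspace is uniformly distributed with codimension $q$, and each vector $v$ in it satisfies $|v_p|\le\cot\theta\,|\bar v|$. Fix any $R$ with $\mathbb P(\rho<R)>0$. It suffices to bound $R$ from below.

(a) Write $h=\Lambda_kv$ and $\tau=\kappa^{-1}\cot\theta$. The vector $\tilde h=\Lambda v$ satisfies

$$|\tilde h-h|=o(1)|h|,\qquad|\tilde h_p|\le\tau|\bar{\tilde h}|.$$

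Hence $h_p^2\le(\tau^2+o(1))|\bar h|^2$ on the steps where $\tau\le1$. If $R\le\psi_q$, Lemmas 7 and 6 give

$$1\lesssim R\,\mathbb E\min\big(1,(R/\kappa)^2\cot^2\theta\big)\lesssim R\,\Phi_q(\psi_q/\kappa)\lesssim R/\psi_q.$$

(b) Write $g=C_kw$ with $w=O\Lambda^{1/2}v$ and $v\in\mathrm{range}(Z_k)$. If all entries of $w$ have the same strict sign, then $|u'w|\ge|w|/\sqrt p$. This forces $\cot\theta\ge\sqrt{\kappa/p}$, an event of probability $\lesssim\kappa^{-1/2}$ by Lemma 6.

Off that event, $g$ has a nonnegative entry and a nonpositive entry. The mean of its entries is $u'g/\sqrt p$, so

$$|g-uu'g|\ge|u'g|/\sqrt p.$$

Equivalently, $|h_p|\le\sqrt{p/\kappa}\,|\bar h|$. Apply Lemma 7 with $\tau=\infty$ on the event and $\tau=\sqrt{p/\kappa}$ off it. We obtain $1\lesssim R^3/\kappa+R/\sqrt\kappa$, so $R\gtrsim\kappa^{1/3}$. ■

**Proof of Proposition 4** (a) Since $J_k/k\to I$, both gains satisfy Lemma 8 with $G=\eta\Lambda z$. The limiting equation is

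$$\dot\Sigma=\Sigma-\eta(\Lambda\Sigma+\Sigma\Lambda)+\eta^2\Lambda^2.$$

If $2\eta\lambda_p>1$, its flow is a strict contraction in Frobenius norm. By Lemma 8, $kP_k$ converges to the fixed point, whose trace is the stated sum. Otherwise $\dot\Sigma_{pp}\ge\eta^2\lambda_p^2$ for $\Sigma\succeq0$, so Lemma 8 is incompatible with boundedness of $kP_k$.

We have $x^2/(2x-1)\ge x/2$ for $x>1/2$, and $x^2/(2x-1)\le x$ for $x\ge1$. Since $\operatorname{tr}\Lambda=p$ and $1\le\lambda_1\le p$, every $\eta$ gives $\rho\ge p/(4\lambda_p)\ge\kappa/4$. The choice $\eta=1/\lambda_p$ gives $\rho\le p\kappa$.

(b) Lemma 5 gives $\rho\ge p$. If $m\ge p-1$, the window spans $\mathbb R^p$, so the Kalman gain $h=P^+z$ is allowed and attains equality.

For an independent gain, let $n$ be a unit normal to the preceding $p-1$ rows, and take $H_k=p\,nn'/(k\,n'Qn)$. This has the form (2) with $C_k=I$. Then $kh_k=p\,\tilde n\tilde n'z_k$, where $\tilde n$ is a unit normal to the preceding $p-1$ whitened rows. Lemma 8 applies with $M=I$ and $\Gamma=pI$, giving $kP_k\to pI$. ■

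**Proof of Theorem 2** We take $R=K\psi_q$, choosing first $a$ and then $K$ large in terms of $p$. Note that $R\ge K$. If $R>\kappa$, reduced k-SGD already suffices, by Proposition 4 and the Woodbury formula. Otherwise we use Algorithm 1. Since $v_1=w_1=0$, every term of (4) lies in $\Lambda\,\mathrm{range}(Z)$. So this is a window gain with $C_k=I$.

Fix a phase $j$ and write $G=G^{(j)}$. Let $\|\cdot\|_{L^2}$ be the root mean square. In Steps 1–3, the hidden constants do not depend on $a$ or $K$.

*Step 1: sizes.* Given $z$, the variable $\zeta=y_1z'Dz-z_1z'Dy$ is centered Gaussian. Its variance is $(z'Dz)^2+z_1^2|Dz|^2$, which lies between $z_2^4$ and $2|z|^4$. Thus $\mathbb E[\omega|z]\gtrsim z_2^2/|z|^2$. Using also $R\lambda_j/\lambda_1\le r_j^2$, we get

$$0\le b_0\lesssim a,\qquad b_1\lesssim a\sqrt R,\qquad b_2\lesssim ar_j/\sqrt R.$$

Given the first row of $Z$, the space $\mathcal E$ is the image of that row's orthogonal complement under an independent Gaussian matrix. Hence $\mathcal E$ is independent of $z_1$, and is uniform in $e_1^\perp$ with dimension $m$ and codimension $q$. Since $\psi_q/\kappa\le\delta\le1$, Lemma 6 gives

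$$\nu\delta^2\ge\tfrac13\mathbb E\min(1,\delta^2\cot^2\varphi)\gtrsim\Phi_q(\psi_q/\kappa)\gtrsim K/R.$$

Also $\nu\ge\frac12\mathbb E\cos^2\varphi\ge1/(2p)$. Therefore

$$\mathbb E[f^2(\delta^2+\sin^2\varphi)]\le(\nu+1)/\nu^2\lesssim\delta^2R/K.$$

Now $w_j=\cos^2\varphi$, and $|w_i|\le\sin\varphi$ for $i\ne j$. It follows that

$$\|G_j^{\rm read}\|_{L^2}\lesssim\frac{ar_j}{\sqrt K},\qquad\|G_i^{\rm read}\|_{L^2}\lesssim\frac{a\mu_iR}{\sqrt K}\cdot\frac{r_j}{\kappa\mu_j}\quad(i\ne1,j).$$

Since $\kappa\mu_j\ge1$ and $R\le\kappa$, we have $r_j/(\kappa\mu_j)\le\sqrt2$. The other two terms of (4) are bounded directly, using $\lambda_i/\lambda_1\le\mu_i$. For all $i\ge2$, we conclude that

$$\|G_i^{\rm read}\|_{L^2}\lesssim ar_i^2/\sqrt K,\qquad\|G_i\|_{L^2}\lesssim ar_i^2,\qquad\|G_1\|_{L^2}\lesssim ar_1.\tag{7}$$

*Step 2: the mean matrix $M=\mathbb E[Gz']$.* The law of $Z$ is invariant under changing the sign of any one row. Under such a change:

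- $\omega$ and $f$ are unchanged;
- $\operatorname{sgn}(\zeta)v$ and $\operatorname{sgn}(z'Dw)w$ transform like $z$;
- $w$ transforms like $z$, with an extra factor $-1$ if the row is $j$.

Consequently, the only off-diagonal entries of $M$ that can be nonzero are $(1,j)$ and $(j,1)$. The write term contributes $-a\sqrt R/r_j$ to the first, and $\lambda_j/\lambda_1$ times that amount to the second. The read term contributes only to the second, in the amount $b_2\mathbb E[f\cos^2\varphi\,|z_1|]=b_2\mathbb E|z_1|$. Thus

$$M_{11}=a-1,\qquad M_{1j}=-ar_1/r_j,\qquad M_{j1}=ar_j/r_1.$$

For the other diagonal entries, write $\zeta=\sum_{i\ge2}\mu_iv_iz_i$. Given $(y_1,z_1)$, the variables $v_iz_i$ are independent with mean $y_1$. The function $\operatorname{sgn}\zeta$ is nondecreasing in each of them, so its conditional covariance with each is nonnegative. Hence

$$\mathbb E[\operatorname{sgn}(\zeta)v_iz_i]\ge\mathbb E[y_1\operatorname{sgn}\zeta]=\sqrt{\tfrac2\pi}\,\mathbb E\frac{z'Dz}{\sqrt{\operatorname{Var}(\zeta|z)}}\ge\frac1{\sqrt\pi}\mathbb E\frac{z_2^2}{|z|^2}\ge\frac1{2p}.$$

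So the damping term contributes at least $\mu_iR/(2p)$ to $M_{ii}$. The write term contributes a nonnegative amount. The read term contributes at most $\|G_i^{\rm read}\|_{L^2}$ in absolute value.

Let $T=\operatorname{diag}(r_1,\dots,r_p)$ and $B=I+T^{-1}MT$. For $K$ large in terms of $a$ and $p$, we obtain

$$B_{11}=B_{j1}=-B_{1j}=a,\qquad B_{ii}\ge r_i^2/(4p)\quad(i\ge2),\tag{8}$$

and all other entries vanish. In particular, $B+B'$ is a positive diagonal matrix. A positive semidefinite matrix is at most $p$ times its diagonal, so (7) and (8) give

$$\tilde\Gamma:=T^{-1}\mathbb E[GG']T^{-1}\preceq K_1(B+B'),\qquad K_1\lesssim a^2.\tag{9}$$

*Step 3: positivity.* We have $z'G^{\rm damp}=R|\zeta|$, $z'G^{\rm write}\ge-b_1|\zeta|$ and $z'G^{\rm read}\ge0$. For large $K$, $b_1<R$, so $X_k'g_k=z'G/k>0$ almost surely. The DFP formula [6]

$$H_k=I-\frac{X_kX_k'}{|X_k|^2}+\frac{g_kg_k'}{X_k'g_k}$$

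then gives a positive definite matrix of the required form with $H_kX_k=g_k$.

*Step 4: contraction over one period.* Let $B(t)$, $0\le t\le1$, run through the phases $j=2,\dots,p$, each of length $1/(p-1)$. Let $U(t,s)$ be the propagator of $\dot x=-B(t)x$. By (8), $\|U(t,s)\|\le1$ for $s\le t$.

In phase $j$, the block of $B$ on coordinates $\{1,j\}$ is

$$a\begin{pmatrix}1&-1\\1&d\end{pmatrix},\qquad d\ge0.$$

Its propagator over the phase tends to zero as $a\to\infty$, uniformly in $d$. For $d\ge1$, this follows from the symmetric part. For $0\le d\le1$, the matrices without the factor $a$ form a compact family whose eigenvalues have positive real parts.

Choose $a$ so that this propagator has norm at most $e^{-2}/p$. The full propagator of phase $j$ is then within $e^{-2}/p$ of a diagonal contraction whose entries $1$ and $j$ vanish. The product of these diagonal matrices is zero. Hence $\|U(1,0)\|\le e^{-2}$.

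*Step 5: the risk.* For $\tilde\Sigma=T^{-1}\Sigma T^{-1}$, the equation of Lemma 8 becomes

$$\dot{\tilde\Sigma}=3\tilde\Sigma-B\tilde\Sigma-\tilde\Sigma B'+\tilde\Gamma.$$

We have $\partial_s[U(t,s)U(t,s)']=U(t,s)(B(s)+B(s)')U(t,s)'$. Together with (9), this gives

$$\int_0^tU(t,s)\tilde\Gamma(s)U(t,s)'\,ds\preceq K_1I.$$

Variation of constants now yields

$$\|\tilde\Sigma(t)\|\le e^3\|U(t,0)\|^2\|\tilde\Sigma(0)\|+e^3K_1.$$

The coefficient of $\|\tilde\Sigma(0)\|$ is at most $e^{-1}$ at $t=1$, and at most $e^3$ throughout. Iterating Lemma 8 gives $\limsup\|kT^{-1}P_kT^{-1}\|\le3e^6K_1$. Finally, $\rho\lesssim\sum_ir_i^2\lesssim R\lesssim\psi_q$. ■

## Appendix C. Technical Lemmas

For $0<\delta\le1$, let $\Phi_1(\delta)=\delta$, $\Phi_2(\delta)=\delta^2\log(e/\delta)$, and $\Phi_q(\delta)=\delta^2$ for $q\ge3$. These functions are increasing. Direct substitution shows that $1\le\psi_q\le\kappa$ and $\psi_q\Phi_q(\psi_q/\kappa)\asymp1$.

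**Lemma 6** *Let $\theta$ be the angle between a fixed nonzero vector and a uniform subspace of dimension $l\ge1$ and codimension $q\ge1$, where $l+q\le p$. Then*

$$\mathbb E\min(1,\delta^2\cot^2\theta)\asymp\Phi_q(\delta)\quad(0<\delta\le1),\qquad\mathbb E\min(1,\delta^2/\sin^2\theta)\lesssim\delta\quad(\delta>0).$$

*If $q\ge2$, then also $\mathbb E\cot\theta\lesssim1$.*

**Proof** The law of $\sin^2\theta$ is $\mathrm{Beta}(q/2,l/2)$, so $\sin\theta$ has density $\asymp x^{q-1}$ on $(0,1/2]$. For $\delta\le1$, this range contributes

$$\asymp\int_0^{1/2}\min(1,\delta^2/x^2)\,x^{q-1}dx\asymp\Phi_q(\delta)$$

to each of the first two expectations. The remaining range contributes at most $4\delta^2$. Also $\Phi_q(\delta)\le\delta$, and the second bound is trivial for $\delta>1$. The last claim follows from integrability of $x^{q-2}$. ■

**Lemma 7** *Let $\tau_k\in[0,\infty]$ be a fixed measurable function of $\mathrm{range}(Z_k)$. Suppose that $h=h_k$ satisfies $h_p^2\le(\tau_k^2+o(1))|\bar h|^2$ on the steps where $\tau_k\le1$. If $\mathbb P(\rho<R)>0$, then*

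$$32p^2R\,\mathbb E\min(1,R^2\tau_k^2)\ge1.$$

**Proof** Lemma 5 gives $R>p$. Put

$$\epsilon=\frac1{8pR^2},\qquad V_k=(P_k)_{pp}+\epsilon\operatorname{tr}\bar P_k,\qquad\phi_k=\min(1,2\tau_k^2/\epsilon).$$

Use the notation of Lemma 5, and let $w=Pz$. By (5) and $s\ge1$,

$$\begin{aligned}
V_k-V_{k-1}&\ge-2h_pw_p+h_p^2+\epsilon\big(-2\bar h'\bar w+|\bar h|^2\big)\\
&\ge-2h_pw_p+h_p^2+\tfrac\epsilon2|\bar h|^2-2\epsilon|\bar w|^2\\
&\ge-(\phi_k+o(1))w_p^2-2\epsilon|\bar w|^2.
\end{aligned}$$

For the last line, insert the hypothesis and minimize over $h_p$. When $\tau_k>1$, we have $\phi_k=1$ and the hypothesis is not needed.

Cauchy–Schwarz gives $w_p^2\le P_{pp}\,z'Pz$ and $|\bar w|^2\le\operatorname{tr}\bar P\cdot z'Pz$. On $\{\rho<R\}$, eventually

$$\operatorname{tr}P\le R/k,\qquad V_{k-1}\ge P_{pp}\ge1/(2k),$$

where the second bound uses Lemma 5. Therefore

$$V_k\ge V_{k-1}\left(1-\frac{R|z_k|^2}k\big(\phi_k+4\epsilon R+o(1)\big)\right).$$

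The subtracted term tends to zero. Moreover, $|z_k|$ is independent of $\mathrm{range}(Z_k)$. Taking logarithms and summing gives

$$\log V_n\ge-\big(pR\,\mathbb E\phi_k+\tfrac12+o(1)\big)\log n.$$

Since $V_n\le R/n$ eventually, $pR\,\mathbb E\phi_k\ge1/2$. Finally, $\phi_k\le16p\min(1,R^2\tau_k^2)$. ■

The last lemma is an instance of the ODE method [5].

**Lemma 8** *Partition $[0,1)$ into finitely many intervals $I_j$. Suppose that*

$$kh_k=G^{(j)}(Z_k)+o(1)|z_k|\quad\text{when }\{\log k\}\in I_j,$$

*where each $G^{(j)}$ is measurable with polynomial growth. On $I_j$, put $M(t)=\mathbb E[G^{(j)}z']$ and $\Gamma(t)=\mathbb E[G^{(j)}G^{(j)\prime}]$. Let $\Psi_t$ be the solution map from time $0$ of*

$$\dot\Sigma=\Sigma-M\Sigma-\Sigma M'+\Gamma.$$

*Then $S_k=kP_k$ satisfies, as the integer $n\to\infty$,*

$$\sup_{0\le t\le1}\big\|S_{\lfloor e^{n+t}\rfloor}-\Psi_t(S_{\lfloor e^n\rfloor})\big\|=o(1)\big(1+\|S_{\lfloor e^n\rfloor}\|\big).$$

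**Proof** With $G=kh_k$ and $S=S_{k-1}$, equation (5) reads

$$S_k=S+\frac{S-Gz'S-SzG'}{k-1}+\frac{GG'}k+\frac{(z'Sz)GG'}{k(k-1)}.$$

So the pair $(S_k,1)$ is obtained from $(S_{k-1},1)$ by a linear map $I+L_k/k$. Here $L_k=L^{(j)}(Z_k)+o(1)\xi_k$ and $\|L^{(j)}(Z_k)\|\le\xi_k$, for a fixed polynomial $\xi_k$ in $\|Z_k\|$. The mean $\mathbb EL^{(j)}$ generates the stated equation on $I_j$.

For a fixed interval $(t,t+\Delta)\subset I_j$, sum over $e^{n+t}<k\le e^{n+t+\Delta}$. The strong law and summation by parts give

$$\sum L_k/k\to\Delta\,\mathbb EL^{(j)},\qquad\sum\|L_k\|/k\le\Delta\,\mathbb E\xi_k+o(1).$$

A product $\prod(I+A_i)$ differs from $I+\sum A_i$ by at most $e^x-1-x$, where $x=\sum\|A_i\|$. Thus the product over this block equals $\exp(\Delta\,\mathbb EL^{(j)})+O(\Delta^2)+o(1)$. Each partial product within the block is $I+O(\Delta)+o(1)$.

Multiply over a partition of $[0,1]$ of mesh $\Delta$ that refines the $I_j$. The total error is $O(\Delta)+o(1)$, uniformly in $t$. Let $n\to\infty$ and then $\Delta\to0$ along a sequence. ■

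## Appendix D. The Proof of Theorem 3

We bound the growth of the information $(N_k)_{pp}$ in the flat direction. Let $Z_k^-=[z_{k-m},\dots,z_{k-1}]$. In whitened coordinates, (2) becomes $h_k=K_kz_k$, where

$$K_k=c_k\Lambda_k+\Lambda_kZ_k^-A_k(Z_k^-)'\Lambda_k.$$

After absorbing $\lambda$ into $c_k$ and $A_k$, we may assume that $\Lambda_k\to\operatorname{diag}(1,\dots,1,1/\kappa)$. The matrix $F_k=N_{k-1}K_k$ is $\mathcal F_{k-1}$-measurable.

Fix $R$ with $\mathbb P(\rho<R)>0$ and a positive integer $\ell$. Call step $k$ *good* if $\|F_k\|\le\ell$, and *bad* otherwise. We apply the martingale strong laws on the whole probability space and then restrict to $\{\rho<R\}$. All sums run over $k\le n$.

*Step 1: bad steps are rare.* By (5), eventually $|h_k|^2\le R/k$ and $s|d|^2\le R/k$. Hence $(z_k'h_k)z_k\to0$ and $s\to1$. Also

$$s\,u_k'P^+u_k=s\,d'(N+zz')d\le2R$$

eventually, so $\alpha_k\ge1/(1+2R)$. Summing the traces in (6) gives

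$$\sum|u_k|^2\le(1+2R)(p+o(1))n.\tag{10}$$

Since $F_kz_k=u_k+z_k+o(1)$, eventually $\sum|F_kz_k|^2\le9pRn$.

On a bad step, $|F_kz_k|\ge\ell|v_k'z_k|$ for an $\mathcal F_{k-1}$-measurable unit vector $v_k$. The martingale strong law therefore bounds the number of bad steps by

$$n_{\rm bad}\le9pRn/\ell^2+o(n).$$

*Step 2: averaging the latest row.* On good steps, $|u_k|^2=O(\log k)$ and $\alpha_k=1+O(k^{-1}\log k)$. Also $u_k=(F_k-I)z_k+O(k^{-1/2}\log k)$. Thus

$$\alpha_ku_ku_k'=(F_k-I)z_kz_k'(F_k-I)'+o(1).$$

On bad steps, the increment of $N_k$ is at most $z_kz_k'$. Because $F_k$ is $\mathcal F_{k-1}$-measurable, the martingale strong law gives

$$N_n\preceq\sum_{\rm good}(F_k+F_k'-F_kF_k')+(n_{\rm bad}+o(n))I.\tag{11}$$

Take traces and use $2\operatorname{tr}F\le2p+\|F\|_F^2/2$. We get $\sum_{\rm good}\|F_k\|_F^2\le(4p+o(1))n$, and hence

$$\sum_{\rm good}\|F_k\|\le(2\sqrt p+o(1))n.\tag{12}$$

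*Step 3: the flat direction.* Let $\nu=\limsup(N_k)_{pp}/k$. Lemma 5 and $N_{pp}\ge1/P_{pp}$ give $1/R\le\nu\le1$.

On a good step, put $b=N_{k-1}e_p$ and $f=F_k'e_p=K_kb$. The $(p,p)$ entry of the summand in (11) is $2f_p-|f|^2$, which is always at most $1$.

The matrix $K_k-c_k\Lambda_k$ has rank at most $p-2$, so it annihilates a unit vector orthogonal to $e_p$. Since $K_k=P_{k-1}F_k$, eventually

$$|c_k|\le2\|K_k\|\le2R\|F_k\|/k.\tag{13}$$

Let $b^\circ=N_{k-m-1}e_p$. By (10), the indices with $|u_i|^2>\sqrt i$ have density zero. Outside a set of density zero, (6) therefore gives $|b-b^\circ|=O(\sqrt k)$. On the good steps outside that set, $c_k(b-b^\circ)\to0$.

Write $f=\Lambda_k(c_kb+v)$ with $v\in\mathrm{range}(Z_k^-)$. Since $|f|\le\ell$, on these steps

$$\bar f=c_k\bar b^\circ+\bar v+o(1),\qquad f_p=(c_kb_p+v_p)/\kappa+o(1).\tag{14}$$

Suppose $m\ge1$. Let $U$ consist of the first $p-1$ rows of $Z_k^-$. Let $\chi$ be the angle between $\bar b^\circ$ and $\mathrm{range}(U)$, with $\chi=\pi/2$ if $\bar b^\circ=0$. Let $\theta$ be the angle between $e_p$ and $\mathrm{range}(Z_k^-)$.

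Project the first equation of (14) onto $\mathrm{range}(U)^\perp$. This gives $|c_k\bar b^\circ|\sin\chi\le|f|+o(1)$. Consequently

$$|v_p|\le\cot\theta\,|\bar v|\le\frac{\cot\theta}{\sin\chi}\,(2|f|+o(1)).$$

Set $t_k=2\cot\theta/(\kappa\sin\chi)$. If $m=0$, then $v=0$ and we set $t_k=0$. We obtain

$$2f_p-|f|^2\le\frac{4R\nu}\kappa\|F_k\|+\min(1,t_k^2)+o(1).\tag{15}$$

For $t_k\le1$, this follows from (13), (14) and $2t_k|f|-|f|^2\le t_k^2$. For $t_k>1$, it follows from the bound $2f_p-|f|^2\le1$. That bound also shows that the excluded steps contribute only $o(n)$ to (11).

*Step 4: averaging the stored rows.* Let $m\ge1$. Given $\mathcal F_{k-m-1}$, the vector $b^\circ$ is fixed and $Z_k^-$ is standard Gaussian. If $\xi'$ is its last row, then $\cot^2\theta=\xi'(U'U)^{-1}\xi$.

The space $\mathrm{range}(U)$ is uniform in $\mathbb R^{p-1}$ with codimension at least one, and is independent of $(U'U,\xi)$. The space $\mathrm{range}(Z_k^-)$ has codimension at least two. Applying Lemma 6 first to $\chi$ and then to $\theta$ gives

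$$\mathbb E[\min(1,t_k^2)\mid\mathcal F_{k-m-1}]\le K_2/\kappa,\qquad K_2\lesssim1.$$

This is trivial for $m=0$. In either case, $\sum\min(1,t_k^2)\le K_2n/\kappa+o(n)$.

Combining (11), (12) and (15) yields

$$\nu\le\frac{8\sqrt p\,R\nu}\kappa+\frac{K_2}\kappa+\frac{9pR}{\ell^2}.$$

Let $\ell\to\infty$ and divide by $\nu\ge1/R$. We conclude that $R\ge\kappa/(8\sqrt p+K_2)$. ■
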